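# One extra draw suffices: Hoeffding's comparison for unequal probability sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** With equal selection probabilities, sampling without replacement is as good as sampling with replacement for every convex loss. We ask whether this can be achieved for prescribed unequal probabilities. In general it cannot, however small the inclusion probabilities are. The deficit, however, is a single observation. Whenever the inclusion probabilities lie below an absolute constant, some scheme selecting $n+1$ distinct individuals is as good as $n$ draws with replacement, simultaneously for all vector-valued attributes and all convex losses. If the probabilities differ by at most a factor $\omega$ and the population has at least $16\omega^3n$ members, the extra draw is unnecessary.

## 1. Introduction.

When all members of a finite population are equally likely to be drawn, nothing is gained by replacing them. Hoeffding [8, Theorem 4] showed that this holds for every convex loss, and his argument also covers vector-valued data; see [9] for a proof by coupling. This is why bounds on moments, matrix norms and suprema of empirical processes carry over from independent samples to simple random samples.

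Naiman and Torcaso [11] ask what survives when individual $i$ is drawn with probability $p_i$ and the Horvitz–Thompson estimator is used. They consider squared error, and schemes whose joint probabilities are affine in the $p_i$. Such schemes exist only within total variation distance $1/n$ of the uniform distribution. They find a region where it is better not to replace, give examples where it is better to replace, and ask for other families of schemes with explicit regions of the first kind.

More is known for particular losses. The variance comparison holds for Sampford's scheme [6] and for conditional Poisson sampling [12]. Both schemes are strongly Rayleigh [3], so the results of [1] also compare their moment generating functions with those under replacement. Further exponential bounds appear in [4, 5]. For real sums with coefficients of one sign, negative association gives a convex comparison with independent inclusion indicators [14]. Closest to our question, Ben-Hamou, Peres and Salez [2] obtain an increasing convex comparison for successive sampling. There the values must be ordered like the weights, and the two samples have different marginals. We know of no earlier result giving Hoeffding's full conclusion for general prescribed probabilities.

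We prove three things.

* If $\max p_i/\min p_i\le\omega$ and the population size is at least $16\omega^3n$, Hoeffding's conclusion holds exactly for an explicit scheme of size $n$ (Theorem 1).
* There is an absolute constant $c>0$ such that, whenever $(n+1)\max p_i\le c$, some scheme of size $n+1$ is as good as $n$ draws with replacement for every convex loss (Theorem 2). Nothing else is assumed about the probabilities.
* Neither the extra draw nor a restriction on the inclusion probabilities can be dropped, even for real attributes and absolute error (Theorem 3).

The constant $c$ given by our proof is extremely small. The content of Theorem 2 is that neither $c$ nor the price of one draw depends on the population, the sample size, the dimension or the loss.

The idea is to exchange each repeated individual for an absent one, and to balance the exchange against a sample in which the roles are reversed. Individuals with comparable probabilities can serve as partners for each other. One extra draw turns out to be enough for all those who have too few partners.

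Section 2 states the problem as a comparison of polynomials. Section 3 constructs the exchanges, and Section 4 uses them to prove the main results. Section 5 shows when it is better to replace. Section 6 discusses implementation, and Section 7 lists what remains open. Two technical proofs are in the Appendix.

## 2. Sampling and convex order preliminaries

The individuals are $U=\{1,\dots,N\}$, and $\mathbf p$ is a probability vector with positive entries, the largest being $p_{\max}$. Individual $i$ has an attribute $x_i$ in a finite-dimensional real vector space, and $\mu=N^{-1}\sum_i x_i$. We write $(N)_k=N(N-1)\cdots(N-k+1)$.

A *scheme of size $s$* is a random set $S$ of exactly $s$ individuals with $P[i\in S]=sp_i$. Listing $S$ in random order gives an exchangeable sequence without repetitions whose terms have distribution $\mathbf p$, as in [11]. Let $M$ be the vector of counts in $n$ independent draws from $\mathbf p$. The two estimators of $\mu$ are

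$$
\hat\mu(S)=\frac1s\sum_{i\in S}\frac{x_i}{Np_i},\qquad \hat\mu^{\rm rep}_n=\frac1n\sum_{i}\frac{M_ix_i}{Np_i}.
$$

**Terminology.** A random $s$-element set $S$ is *as good as $n$ draws with replacement* if

$$
Ef(\mathbf 1_S/s)\le Ef(M/n)\quad\text{for every convex } f:\mathbb R^N\to\mathbb R. \tag{1}
$$

Taking $f$ linear shows that $S$ is then a scheme. Condition (1) implies $E\phi(\hat\mu(S)-\mu)\le E\phi(\hat\mu_n^{\rm rep}-\mu)$ for every attribute and every convex loss $\phi$. The converse follows by taking $x_i=Np_i\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector.

A *configuration* is a vector $m$ of nonnegative integers, with size $|m|=\sum m_i$ and support $\{i:m_i>0\}$. We identify a finite measure $G$ on configurations with the polynomial $\sum_m G(m)z^m$. Thus $M$ corresponds to $(\sum p_iz_i)^n$. For a set $T$ we write $z^T=\prod_{i\in T}z_i$. Measures on samples without repetitions correspond to *multiaffine* polynomials, which are combinations of the $z^T$.

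For polynomials with nonnegative coefficients, write $G\preceq H$ if

$$
\sum_{|m|=k}G(m)f(m)\le\sum_{|m|=k}H(m)f(m)\quad\text{for every } k \text{ and every convex } f.
$$

This relation is transitive and preserves the total mass in each degree. It is preserved by sums and by multiplication by a polynomial with nonnegative coefficients. So (1) holds with $s=n$ for some $S$ exactly when $(\sum p_iz_i)^n\succeq W$ for some multiaffine $W$.

We use two elementary exchanges.

**Lemma 1.** (a) If $|A|=a\ge2$ and $i\in A$, then

$$
a\,z^A\preceq z_i^a+\sum_{j\in A\setminus\{i\}}z_j\,z^{A\setminus\{i\}}.
$$

(b) If $q_i\ge0$ and no $q_i$ exceeds the sum of the others, then $\sum q_iz_i^2\succeq Q$ for a multiaffine $Q$ in the same variables.

**Proof.** The $a$ exponent vectors on the right of (a) have average $\mathbf 1_A$, so Jensen's inequality applies.

For (b) we use systematic sampling [10]. Divide a circle into arcs of lengths $q_i$, and let $q_{ij}$ be the length of the part of arc $i$ that is antipodal to arc $j$. Then $q_{ij}=q_{ji}$, $q_{ii}=0$ and $\sum_jq_{ij}=q_i$. By (a),

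$$
\sum_i q_iz_i^2=\sum_{i<j}q_{ij}(z_i^2+z_j^2)\succeq2\sum_{i<j}q_{ij}z_iz_j.\qquad\Box
$$

For three individuals, $q_{12}=(q_1+q_2-q_3)/2$, which is the affine scheme of [11]. Below, (b) is applied to the *squares* of the selection weights.

## 3. A Class of Schemes Built from Cells

Fix weights $w_1,\dots,w_N\in[1,\omega]$, and put

$$
F_k=\frac1{k!}\Big(\sum_iw_iz_i\Big)^k=\sum_{|m|=k}\frac{w^mz^m}{\prod_i m_i!}.
$$

We will write $F_k$ as a positive combination of products over small disjoint groups, in each of which the repetitions can be removed.

Introduce variables $y_1,y_2,\dots$, where $y_a$ has degree $a$ and stands for an individual drawn $a$ times. For $C\subseteq U$ and $s\le|C|$, let $\mathcal E_C(y_{a_1}\cdots y_{a_s})$ be the average of $\prod_l(w_{i_l}z_{i_l})^{a_l}$ over all $s$-tuples of distinct members of $C$. Extend $\mathcal E_C$ linearly. Grouping configurations by their multiplicities gives

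$$
F_k=\mathcal E_U\Big(\text{the degree } k \text{ part of } \big(1+\textstyle\sum_{a\ge1}y_a/a!\big)^N\Big). \tag{2}
$$

Let $L=\lceil2\omega^2\rceil+1$, so that $3\le L\le4\omega^2$. Put $\ell_1=1$ and $\ell_a=a-2+L$ for $a\ge2$. Define

$$
u_1=y_1,\qquad u_2=y_2,\qquad u_a=y_a+a(a-1)\omega^a\,y_2y_1^{a-2}\quad(a\ge3).
$$

The second term of $u_a$ supplies the partners that Lemma 1(a) requires. A *cell of order $a$* is a pair $(a,C)$ with $C\subseteq U$ and $|C|=\ell_a$.

**Lemma 2.** For each cell there is a multiaffine $Q_{a,C}\preceq\mathcal E_C(u_a)$, in the variables of $C$, whose coefficients are at most $a^2\omega^{2a}$. We have $Q_{1,\{i\}}=w_iz_i$. In $Q_{2,C}$, every pair of members of $C$ has coefficient at least $1/(L(L-1))$.

**Proof.** The upper bound follows from preservation of mass, since $\mathcal E_C(u_a)$ has mass at most $\omega^a(1+a(a-1)\omega^a)$. The case $a=1$ is immediate. Note that any $L$ numbers in $[1/2,\omega^2]$ satisfy the hypothesis of Lemma 1(b).

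For $a=2$, write

$$
\mathcal E_C(y_2)=\frac1{2L(L-1)}\sum_{\{i,j\}\subseteq C}(z_i^2+z_j^2)+\frac1L\sum_{i\in C}(w_i^2-\tfrac12)z_i^2.
$$

Apply Lemma 1(a) to the first sum and Lemma 1(b) to the second.

For $a\ge3$, let $\langle\cdot\rangle$ denote the average over pairs $(T,j)$ with $T\subseteq C$, $|T|=a-2$ and $j\in C\setminus T$. Multiply the inequality of Lemma 1(a) by $w_i^a$, and average over $A\subseteq C$ and $i\in A$. This shows that

$$
\mathcal E_C(y_a)+(a-1)\langle\beta_{T,j}z^Tz_j^2\rangle
$$

dominates a multiaffine polynomial, where each $\beta_{T,j}$ is an average of numbers $w_i^a\le\omega^a$. What remains of $\mathcal E_C(u_a)$ is

$$
a(a-1)\omega^a\langle w^Tq_{T,j}\,z^Tz_j^2\rangle,\qquad q_{T,j}=w_j^2-\frac{\beta_{T,j}}{a\omega^aw^T}\in[\tfrac12,\omega^2].
$$

For fixed $T$ there are exactly $L$ choices of $j$, so Lemma 1(b) applies. $\Box$

We next express (2) in the variables $u_a$. With $\lambda(y)=2\omega^2(e^{\omega y}-1)$,

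$$
1+\sum_{a\ge1}\frac{y_a}{a!}=1+u_1+(1-\lambda(u_1))\frac{u_2}2+\sum_{a\ge3}\frac{u_a}{a!}.
$$

The $N$th power of this formal series is

$$
\sum_{d_1,d_2,\dots}g\Big(d_1,d_2,\sum_{a\ge3}d_a\Big)\prod_a\frac{(u_a/a!)^{d_a}}{d_a!}, \tag{3}
$$

where, with $[y^t]$ denoting the coefficient of $y^t$,

$$
g(t,r,h)=(N)_{r+h}\;t!\;[y^t]\,(1+y)^{N-r-h}(1-\lambda(y))^r.
$$

In particular $g(t,0,0)=(N)_t$. The substitution has introduced negative signs. The next lemma says that there are enough partners to overcome them.

**Lemma 3.** If $t+r+h\le N/(16\omega^3)$, then $g(t,r,h)>0$. Lowering any one positive argument by one divides $g(t,r,h)$ by a number in $[N/2,N]$.

**Proof.** See Appendix.

A *system* $\sigma$ is a collection of cells whose sets are disjoint. Its *degree* is the sum of their orders, and $\ell(\sigma)$ is the number of individuals they cover. Write $g(\sigma)=g(t,r,h)$, where $t,r,h$ count the cells of order one, order two, and higher order.

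**Proposition 1.** For $k\le N/(16\omega^3)$, the polynomial

$$
W_k=\sum_{\sigma\text{ of degree }k}\frac{g(\sigma)}{(N)_{\ell(\sigma)}}\prod_{(a,C)\in\sigma}\frac{\ell_a!}{a!}\,Q_{a,C} \tag{4}
$$

is multiaffine and satisfies $W_k\preceq F_k$.

**Proof.** If $\sum ad_a=k$, then $\ell=\sum\ell_ad_a\le Lk\le N/4$. The polynomial $\mathcal E_U(\prod u_a^{d_a})$ is the average of $\prod\mathcal E_C(u_a)$ over ordered lists of disjoint cells with the given orders. Indeed, choosing such a list uniformly, and then distinct individuals uniformly within each cell, produces a uniform tuple of distinct individuals.

There are $(N)_\ell/\prod(\ell_a!)^{d_a}$ lists, and each system occurs in $\prod d_a!$ of them. Hence (2) and (3) give

$$
F_k=\sum_{\sigma\text{ of degree }k}\frac{g(\sigma)}{(N)_{\ell(\sigma)}}\prod_{(a,C)\in\sigma}\frac{\ell_a!}{a!}\,\mathcal E_C(u_a). \tag{5}
$$

The coefficients are positive by Lemma 3, so Lemma 2 may be applied to each factor. The result is multiaffine because the cells are disjoint. $\Box$

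## 4. Main results

**Theorem 1.** Suppose the population can be divided into strata, each with at least $16\omega^3n$ members, such that $p_i/p_j\le\omega$ whenever $i$ and $j$ are in the same stratum. Then some scheme of size $n$ is as good as $n$ draws with replacement.

**Proof.** By the multinomial theorem, $(\sum p_iz_i)^n$ is a positive combination of products of polynomials $F_k$ with $k\le n$, one for each stratum. Apply Proposition 1 to each factor. $\Box$

For arbitrary $\mathbf p$, a group of comparable individuals may be drawn more often than it has members. Its repetitions then cannot all be removed within the group. The next lemma controls those that remain.

**Lemma 4.** There is an absolute constant $K\ge1$ with the following property. For any $N\ge1$ and any weights in $[1,2]$, there are homogeneous polynomials $W_k,R_k$ of degree $k$, for $k\ge0$, with nonnegative coefficients and $W_k+R_k\preceq F_k$. Here $W_k$ is multiaffine and $R_k$ has no multiaffine term. Write $W(T)$ and $R(m)$ for their coefficients. Then for all $T$, all $j\notin T$ and all $d\ge1$,

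$$
W(T\cup\{j\})\le K\,W(T), \tag{6}
$$

$$
\sum_{\substack{\operatorname{supp}m=T\\ |m|=|T|+d}}R(m)\le\frac{K^d}{N}\,W(T). \tag{7}
$$

**Proof.** See Appendix.

**Theorem 2.** There is an absolute constant $c>0$ such that, for all $N$, $n$ and $\mathbf p$ with $(n+1)p_{\max}\le c$, some scheme of size $n+1$ is as good as $n$ draws with replacement.

**Proof.** Take $c=1/(600K)$.

*Step 1: separating the small strata.* For $b\ge1$ put $\rho_b=2^{-b}p_{\max}$, so that $\sum_b\rho_b=p_{\max}$. Stratum $b$ consists of the $N_b$ individuals with $\rho_b<p_i\le2\rho_b$. Call it *small* if $0<N_b<128(n+1)$, and let $V$ be the union of the small strata. From now on $b$ ranges over small strata. We have

$$
\sum_bN_b\rho_b\le128c, \tag{8}
$$

so $q=\sum_{i\notin V}p_i\ge1-256c\ge1/2$. Put $H=q^{-1}\sum_{i\notin V}p_iz_i$ and $\gamma(k)=(n)_k\,q^{n-k}$. Then

$$
\gamma(k+1)\le2(n-k)\gamma(k)\qquad(0\le k\le n). \tag{9}
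$$

Apply Lemma 4 in each small stratum, with weights $p_i/\rho_b$, to obtain $W^{(b)}$ and $R^{(b)}$. For a configuration $m$ on $V$, with restrictions $m^{(b)}$ to the strata, define

$$
\nu(m)=\gamma(|m|)\prod_b\rho_b^{|m^{(b)}|}\,(W^{(b)}+R^{(b)})(m^{(b)}).
$$

The multinomial theorem and Lemma 4 give

$$
\sum_{|m|\le n}\nu(m)\,z^mH^{n-|m|}\preceq\Big(\sum_ip_iz_i\Big)^n. \tag{10}
$$

In particular, $\nu$ is a probability distribution on configurations of size at most $n$.

*Step 2: bounding the remaining repetitions.* For $T\subseteq V$ with $|T|\le n$, and $j\in T$, write

$$
\nu(T)=\nu(\mathbf 1_T),\qquad \nu^+(T)=\sum_{\operatorname{supp}m=T}\nu(m),\qquad D(T,j)=\sum_{\operatorname{supp}m=T}(m_j-1)\nu(m).
$$

Let $D(T)=\sum_{j\in T}D(T,j)$. Put $\theta_b=2Kn\rho_b$, so that $\sum_b\theta_b\le2Kc=1/300$.

Consider the configurations with support $T$ whose size in each stratum $b$ exceeds that of $T$ by $d_b$. By (7) and (9), their total $\nu$-mass is at most

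$$
\nu(T)\prod_{b:\,d_b>0}\theta_b^{d_b}/N_b.
$$

Use $1+\sum d_b\le\prod2^{d_b}$, together with $\sum_{d\ge1}(2\theta_b)^d\le4\theta_b$ and $\prod(1+4\theta_b)\le2$. Summing over the $d_b$ gives

$$
\nu^+(T)+D(T)\le2\nu(T). \tag{11}
$$

If $j\in T$ lies in stratum $b$, only terms with $d_b>0$ contribute to $D(T,j)$. The same calculation gives

$$
D(T,j)\le8\theta_b\,\nu(T)/N_b\le\nu(T)/N_b. \tag{12}
$$

Finally, if $|T|<n$ and $j\notin T$ lies in stratum $b$, then (6) and (9) give

$$
\nu(T\cup\{j\})\le2K(n-|T|)\rho_b\,\nu(T)\le\theta_b\,\nu(T). \tag{13}
$$

*Step 3: spending the extra draw.* We construct a random pair $(m,S_0)$, with $m$ distributed as $\nu$ and $S_0\subseteq V$, such that

$$
|S_0|\le\min(|m|+1,\,n),\qquad E[m\mid S_0]=\frac n{n+1}\mathbf 1_{S_0}. \tag{14}
$$

Set $\Phi(T)=D(T,j)=0$ when $|T|=n+1$. For $|T|\le n$, in decreasing order of size, define

$$
\Delta(T)=\sum_{j\in V\setminus T}\big\{\Phi(T\cup\{j\})+D(T\cup\{j\},j)\big\},\qquad
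\Phi(T)=\frac{\nu^+(T)+D(T)-\Delta(T)}{n+1-|T|}.
$$

We claim that $0\le\Delta(T)\le\nu(T)$. Together with (11), this implies

$$
0\le\Phi(T)\le\frac{2\nu(T)}{n+1-|T|}.
$$

The claim is clear for $|T|=n$. Suppose $|T|<n$ and it holds for larger sets. For $j\notin T$ in stratum $b$, (12) and (13) yield

$$
0\le\Phi(T\cup\{j\})\le4K\rho_b\,\nu(T),\qquad D(T\cup\{j\},j)\le\theta_b\,\nu(T)/N_b.
$$

Summing over $j$ and using (8),

$$
0\le\Delta(T)\le\nu(T)\sum_b(4KN_b\rho_b+\theta_b)\le514Kc\,\nu(T)\le\nu(T).
$$

This proves the claim.

Now define the pair. If $m$ has a repetition, let $S_0=\operatorname{supp}m$. Of the mass $\nu(T)$ at $m=\mathbf 1_T$, send $\Phi(T\cup\{j\})+D(T\cup\{j\},j)$ to $S_0=T\cup\{j\}$, for each $j\in V\setminus T$. Send the remaining $\nu(T)-\Delta(T)\ge0$ to $S_0=T$. The size bound in (14) holds by construction. Moreover,

$$
P[S_0=T]=\nu^+(T)-\Delta(T)+|T|\Phi(T)+D(T)=(n+1)\Phi(T).
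$$

For $j\in T$,

$$
E[(m_j-1)\mathbf 1_{\{S_0=T\}}]=D(T,j)-\{\Phi(T)+D(T,j)\}=-\Phi(T).
$$

Since $m$ vanishes outside $S_0$, these two identities prove (14).

*Step 4: completing the sample.* Let $\xi_1,\xi_2,\dots$ be independent draws from $(p_i/q)_{i\notin V}$, independent of $(m,S_0)$. Put

$$
M'=m+\sum_{l=1}^{n-|m|}\mathbf e_{\xi_l},\qquad Y=\mathbf 1_{S_0}+\sum_{l=1}^{n+1-|S_0|}\mathbf e_{\xi_l}.
$$

By (14), every $\xi_l$ used in $M'$ is also used in $Y$. The vector $Y$ determines $S_0$, and $m$ is independent of $Y$ given $S_0$. Exchangeability of the $\xi_l$ and (14) therefore give

$$
E[M'\mid Y]=\frac n{n+1}\mathbf 1_{S_0}+\frac{n-E[\,|m|\mid S_0]}{n+1-|S_0|}\,(Y-\mathbf 1_{S_0})=\frac n{n+1}\,Y. \tag{15}
$$

The polynomial of $Y$ is $\sum_TP[S_0=T]\,z^TH^{n+1-|T|}$. Every nonempty stratum outside $V$ has at least $128(n+1)$ members. By Theorem 1 with $\omega=2$, each of these powers of $H$ dominates a multiaffine polynomial in the variables outside $V$. Hence the polynomial of $Y$ dominates that of a random $(n+1)$-element set $S$.

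The polynomial of $M'$ is the left side of (10). So for convex $f$, using (15) and Jensen's inequality in the middle step,

$$
Ef\Big(\frac{\mathbf 1_S}{n+1}\Big)\le Ef\Big(\frac Y{n+1}\Big)\le Ef\Big(\frac{M'}n\Big)\le Ef\Big(\frac Mn\Big).\qquad\Box
$$

The price of one draw can also be expressed at equal sample sizes.

**Corollary 1.** For the scheme of Theorem 2, every attribute and every convex loss $\phi$,

$$
E\phi(\hat\mu(S)-\mu)\le E\phi(\hat\mu_n^{\rm rep}-\mu)\le E\phi\big((1+\tfrac1n)(\hat\mu^{\rm rep}_{n+1}-\mu)\big).
$$

**Proof.** The first inequality is (1). For the second, condition on the first $n$ of $n+1$ independent draws and apply Jensen's inequality. $\Box$

Recovering an independent or simple random sample from a complex one is known as inverse sampling [7]. Our schemes allow this to be done exactly.

**Corollary 2.** Let $S$ be the scheme of Theorem 1 or Theorem 2. One can select $J_1,\dots,J_n$ from $S$, with repetitions allowed, so that they are independent with distribution $\mathbf p$, while each is uniform on $S$ given $S$.

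**Proof.** Strassen's theorem [15] states that integrable random vectors with $Ef(X)\le Ef(X')$ for all convex $f$ can be coupled so that $E[X'\mid X]=X$. We may thus arrange that $E[M/n\mid S]=\mathbf 1_S/|S|$, which forces $M$ to vanish outside $S$. List the individuals counted by $M$ in random order. $\Box$

Consequently, any procedure designed for $n$ independent draws, including a test or a confidence set, can be reproduced from $S$ with exactly the same distribution.

## 5. When It Is Better to Replace

Part (a) of the next result shows that the extra draw in Theorem 2 is necessary. Part (b) shows that, when inclusion probabilities may approach one, no number of extra draws is enough.

**Theorem 3.** In each of the following cases there is a $\mathbf p$ such that, for every scheme $S$ of size $s$, some real attribute satisfies

$$
E|\hat\mu(S)-\mu|>E|\hat\mu_n^{\rm rep}-\mu|.
$$

(a) $s=n\ge2$. Here $np_{\max}$ can be made arbitrarily small.

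(b) $s>n\ge2$. Here $\mathbf p$ can be chosen with $sp_{\max}<1$.

**Proof.** Fix finitely many *heavy* individuals. Let the remaining *light* individuals share probability $\eta$ equally, and let their number tend to infinity. Choose the attribute at random: $x_i/(Np_i)$ is zero for heavy individuals, and these values are independent standard normals for light ones.

For a sample of size $s$ with counts $m$, the absolute error averaged over the attribute is

$$
\sqrt{2/\pi}\,\Big\{\sum_{i\text{ light}}(m_i/s-p_i)^2\Big\}^{1/2}.
$$

Both $\sum_{i\text{ light}}p_i^2$ and the probability of drawing a light individual twice tend to zero. After dropping the factor $\sqrt{2/\pi}$, the averaged error with replacement is therefore $E\sqrt Z/n+o(1)$, where $Z\sim\mathrm{Binomial}(n,\eta)$. For a scheme it is $E\sqrt{Z'}/s+o(1)$, uniformly over schemes, where $Z'$ counts the light members of $S$. It suffices to find a strict gap between these quantities that is uniform over schemes, since some realization of the attribute then gives the required inequality.

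For (a), take one heavy individual, with any probability in $(0,1/n)$. Then $Z'\in\{n-1,n\}$ and $EZ'=EZ$, which determines the law of $Z'$. The line through the graph of $\sqrt{\cdot}$ at $n-1$ and $n$ lies strictly above the graph at smaller integers. Since $P[Z\le n-2]>0$, we get $E\sqrt Z<E\sqrt{Z'}$.

For (b), take $s-1$ heavy individuals of equal probability. Then $Z'\ge1$, so $E\sqrt{Z'}/s\ge1/s$. At $\eta=1/s$ we have $E\sqrt Z/n<EZ/n=1/s$. The inequality $E\sqrt Z/n<1/s$ persists for slightly larger $\eta$, and then $sp_{\max}<1$. $\Box$

For two draws there is an exact criterion.

**Proposition 2.** Some scheme of size two is as good as two draws with replacement if and only if $2p_{\max}^2\le\sum_ip_i^2$.

**Proof.** Sufficiency follows by applying Lemma 1(b) to the square terms of $(\sum p_iz_i)^2$. For necessity, suppose $p_1=p_{\max}$ and let $f(m)=\max_{j\ne1}m_j$. This convex function equals one on every pair of distinct individuals, whereas $Ef(M)=1-p_1^2+\sum_{j\ne1}p_j^2$. $\Box$

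**Example.** For $\mathbf p=(.45,.30,.25)$, the only scheme of size two is the affine one. By [11, Corollary 1], its variance never exceeds the variance with replacement. But $.45^2>.30^2+.25^2$, so for some vector-valued attribute and convex loss it is better to replace.

## 6. Sampling Issues

The scheme of Theorem 1 can be obtained by repairing a sample drawn with replacement, one stratum at a time. Formula (5) represents such a sample as a mixture over systems. We therefore draw the sample, draw a system from its conditional distribution, and perform the exchanges of Lemma 2 independently in the cells.

The conditional distribution is simple because the factor $w^M$ cancels. Suppose $n_a$ individuals were drawn exactly $a$ times. For $a\ge3$, let $f_a$ count the cells of order $a$ that contain one double and $a-2$ singles. By (3), the vector $(f_a)$ has probability proportional to

$$
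\frac{g(t,r,h)}{t!\,r!\,2^r}\prod_{a\ge3}\frac1{f_a!}\Big(\frac{\omega^a}{(a-2)!}\Big)^{f_a},
$$

where

$$
t=n_1-\sum_{a\ge3}(a-2)f_a\ge0,\qquad r=n_2-\sum_{a\ge3}f_a\ge0,\qquad h=\sum_{a\ge3}(n_a+f_a).
$$

The first factor depends only on two sums, so $(f_a)$ can be drawn by dynamic programming. Given $(f_a)$, the system is uniform among those compatible with the sample.

The recursion in Theorem 2 runs over subsets of $V$, and we do not claim an efficient implementation of it.

## 7. Conclusions.

For unequal probabilities, the choice between replacing and not replacing depends on the loss. A heavy individual without comparable partners can make replacement preferable to every scheme of the same size. When the inclusion probabilities are small, a single additional draw removes this advantage for all convex losses at once. When every individual has enough comparable partners, no additional draw is needed.

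Theorem 3(b) shows that Theorem 2 fails with $c=1$. We do not know whether it holds with $c=1/2$, or whether a bounded number of extra draws suffices whenever the inclusion probabilities are bounded away from one. It would also be useful to know when classical schemes, such as Sampford's, satisfy the conclusion of Theorem 1.

## Appendix.

**Proof of Lemma 3.** We use an induction on ratios of the kind familiar from the Lovász local lemma [13]. Put $\kappa=N/(16\omega^3)$ and $\eta=1/(8\omega^3)$. The series $\lambda$ and $\lambda'/(1-\lambda)=\sum_j\beta_jy^j$ have nonnegative coefficients, and

$$
\lambda(\eta)\le2(e^{1/8}-1)<\tfrac13,\qquad \sum_j\beta_j\eta^j\le3e^{1/8}\omega^3\le4\omega^3.
$$

For integers $N'\in[15N/16,N]$ and $0\le r\le\kappa$, let

$$
v_s=v_s(N',r)=[y^s](1+y)^{N'}(1-\lambda(y))^r.
$$

We claim that

$$
\tfrac N2\,v_{s-1}\le s\,v_s\le N\,v_{s-1}\qquad(1\le s\le\kappa). \tag{16}
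$$

Since $v_0=1$, this implies $0<v_{s-1}\le\eta v_s$. Logarithmic differentiation gives

$$
s\,v_s=N'\sum_{j=0}^{s-1}(-1)^jv_{s-1-j}-r\sum_{j=0}^{s-1}\beta_jv_{s-1-j}.
$$

Assume (16) for smaller indices. Then the alternating sum lies between $(1-\eta)v_{s-1}$ and $v_{s-1}$. The second sum lies between $0$ and $4\omega^3v_{s-1}$. As $\frac{15}{16}\cdot\frac78-\frac14>\frac12$, (16) follows.

Taking $N'=N-r-h$ proves positivity of $g$ and the assertion about $t$. For the other two arguments, the inequality $v_{s-1}\le\eta v_s$ gives

$$
1\le\frac{v_t(N'+1,r)}{v_t(N',r)}\le1+\eta,\qquad 1-\lambda(\eta)\le\frac{v_t(N',r)}{v_t(N',r-1)}\le1,
$$

whenever the arguments are in the stated range. Lowering $h$ divides $g$ by $(N'+1)v_t(N',r)/v_t(N'+1,r)$. Lowering $r$ divides it by $(N'+1)v_t(N',r)/v_t(N'+1,r-1)$. Both numbers lie between $\frac{15}{16}\cdot\frac89\cdot\frac23N>N/2$ and $N$. $\Box$

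**Proof of Lemma 4.** Here $\omega=2$ and $L=9$. Put

$$
k_0=\lfloor N/128\rfloor,\qquad r=\lfloor k_0^2/(256N)\rfloor.
$$

Then $r\le k_0/4$ and $r\ge2^{-24}N-1$. For $k\ge k_0$, the bounds $(k)_{2r}\ge(k_0/2)^{2r}$ and $r!\le r^r$ give

$$
(k)_{2r}/r!\ge(64N)^r. \tag{17}
$$

For $k\le k_0$, take $W_k$ from (4) and $R_k=0$. A *marked system* is a system together with an $a$-element subset $A\subseteq C$ in each cell $(a,C)$. Its *weight* is the corresponding term of (4), with $Q_{a,C}$ replaced by its coefficient of $z^A$. Thus $W(T)$ is the total weight of the marked systems whose marked individuals form $T$.

*Step 1: inequality (6) for $|T|<k_0$.* Take a marked system for $T\cup\{j\}$, and let $(a,C)$ be the cell whose marked set $A$ contains $j$. Replace that cell by $a-1$ cells of order one, consisting of the members of $A\setminus\{j\}$. This gives a marked system $\tau$ for $T$. It covers $\ell'\le N/4$ individuals, and $j$ is not among them.

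By Lemmas 2 and 3, the old weight is at most the weight of $\tau$ multiplied by

$$
N\Big(\frac2N\Big)^{a-1}\frac{\ell_a!}{a!}\,\frac{a^24^a}{(N-\ell')_{\ell_a-a+1}}.
$$

For given $\tau$ and $a$, the old marked system is determined by $A\setminus\{j\}$ and $C\setminus A$. The number of choices is at most

$$
\frac{N^{a-1}}{(a-1)!}\binom{N-\ell'-1}{\ell_a-a}.
$$

Multiplying these bounds and summing over $a$ and $\tau$ gives $W(T\cup\{j\})\le K_0W(T)$, where

$$
K_0=\sum_{a\ge1}\frac{a^28^a}{(a-1)!}\binom{\ell_a}a.
$$

This is a finite absolute constant, since $\binom{\ell_a}{a}\le2^{a+7}$.

*Step 2: a lower bound for $|T|=k_0$.* Keep only the marked systems with $r$ cells of order two and $t=k_0-2r$ cells of order one. Their number is

$$
\frac{(k_0)_{2r}}{2^rr!}\cdot\frac{(N-k_0)_{7r}}{(7!)^r}.
$$

By Lemmas 2 and 3, each has weight at least

$$
\frac{(N)_t\,(N/2)^r}{(N)_{k_0+7r}}\Big(\frac{7!}2\Big)^r4^{-r}w^T.
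$$

Since $(N)_t/(N)_{k_0}\ge N^{-2r}$, (17) yields

$$
W(T)\ge\frac{(k_0)_{2r}}{r!\,(32N)^r}\,w^T\ge2^rw^T. \tag{18}
$$

*Step 3: the polynomials for $k>k_0$.* Let $|T|=k$. By Jensen's inequality, $z^T$ is dominated by the average of $(z^A)^2z^{T\setminus(A\cup B)}$ over the $(k)_{2r}/(r!)^2$ ordered pairs of disjoint $r$-element sets $A,B\subseteq T$. Multiply these averages by $(2^r-1)w^T$ and sum over $T$, calling the result $G_k$. If $r=0$, then $G_k=0$.

Each monomial $z^m$ of $G_k$ has exactly $r$ squared variables. It arises from at most $N^r/r!$ choices of $B$, and for each of them $w^T\le2^rw^m$. By (17), its coefficient is at most

$$
\frac{(4N)^rr!}{(k)_{2r}}\,w^m\le2^{-r}w^m=F_k(m).
$$

We may therefore define

$$
W_k=2^r\sum_{|T|=k}w^Tz^T,\qquad R_k=F_k-\sum_{|T|=k}w^Tz^T-G_k.
$$

Then $W_k+R_k\preceq F_k$, the polynomial $R_k$ has no multiaffine term, and $0\le R_k\le F_k$ coefficientwise. With (18), we now have $W(T)\ge2^rw^T$ and $W(T\cup\{j\})\le2W(T)$ whenever $|T|\ge k_0$. Thus (6) holds for all $T$ with constant $K_0$.

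*Step 4: inequality (7).* The left side vanishes unless $|T|+d>k_0$. In that case, adding at most $d$ individuals to $T$ gives a set of size at least $k_0$. Hence

$$
W(T)\ge K_0^{-d}\,2^rw^T.
$$

Since $R_k\le F_k$ and $m_i!\ge(m_i-1)!$, the left side of (7) is at most $w^T(2N)^d/d!$.

Put $\delta=2^{-25}\log2$, so that $2^r\ge e^{2\delta N}/2$. Using $(\delta N)^d/d!\le e^{\delta N}$, the ratio of the left side of (7) to $W(T)$ is at most

$$
2\Big(\frac{2K_0}\delta\Big)^de^{-\delta N}\le\frac1N\Big(\frac{4K_0}{\delta^2}\Big)^d.
$$

So $K=4K_0/\delta^2$ satisfies both (6) and (7). $\Box$
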